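\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}
\theoremstyle{remark}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Experimenting When Congestion Outlasts the Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study price experiments in a large, non-stationary queueing network whose congestion persists for the whole experiment. Let $n$ be the market size and $\beta$ the smoothness of demand in time. Let $D$ be the depth of the network, which counts the steps from the prices to the state and from the state to the recorded data. We show that the total policy gradient can be estimated consistently from a single run, in the minimax sense, if and only if $\beta>D-1/2$. For small price perturbations $\zeta$, the minimax error over all adaptive designs and all estimators is of order $\min\{1,\zeta^{-1}n^{-(2\beta+1-2D)/(4\beta+2)}\}$. An ordinary switchback attains this rate with intervals of length $n^{-1/(2\beta+1)}$, far shorter than the carryover, and no other order of interval length does. User-level randomization admits no consistent estimator, even in a single-server queue.
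\end{abstract}

\section{Introduction}

A price experiment on a service platform affects customers who never see the experimental price. A discount attracts customers, the queue grows, and later arrivals walk away. Li, Johari, Kuang and Wager \cite{li} showed that, in a single-server queue, the total effect can be recovered by reweighting direct effects. Their weighted direct effect (WDE) estimator is asymptotically as accurate under user-level randomization as under a switchback, and their simulations favor switching as often as possible. For non-stationary demand they prove consistency when the queue equilibrates many times between changes in demand. They leave open how to choose the time scale of the design.

A rush hour on a busy platform falls outside this theory. Many customers arrive, but the backlog takes about as long to clear as demand takes to change, and both times are comparable to the length of the experiment. There is then no steady state from which to compute weights, and no time for carryover to die out between switches. We ask whether the total effect can still be learned, how accurately, and with which design.

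\subsection{Overview of Main Results}

We consider a Markovian network observed on $[0,1]$, with event rates of order $n$. The rates are unknown smooth functions of the state and the prices, and are $\beta$-H\"older in time. Part of the state may be hidden. We make no stationarity or mixing assumption. The difficulty of the problem is governed by the depth $D$ of the network, which equals one for the queue of \cite{li}. Define
\begin{equation}\label{eq:rates}
h_n=n^{-1/(2\beta+1)},\qquad
\eps_n=h_n^{\beta+1/2-D}=n^{-\frac{2\beta+1-2D}{4\beta+2}}.
\end{equation}

\begin{enumerate}
\item If $\beta>D-1/2$, a switchback with independent assignments, perturbation $\zeta$ and interval length of order $h_n$ estimates the policy gradient with error $O(\eps_n/\zeta+\zeta)$ (Theorem~\ref{th:upper}).
\item No adaptive design and estimator has worst-case error of smaller order than $\min\{1,\eps_n/\zeta\}$. In particular, consistency is impossible when $\beta\le D-1/2$ (Theorem~\ref{th:lower}).
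\item Under user-level randomization the worst-case error does not tend to zero. An interval switchback attains the optimal rate only if its interval length is of order $h_n$ (Theorem~\ref{th:interval}).
\end{enumerate}

The single queue explains the rates. Let $\lambda(t,x,u)$ be the joining rate at scaled queue length $x$ and price offset $u$. Use the offset $\zeta\sigma_j$, with $\sigma_j=\pm1$, on the $j$th interval of length $h$, and let $\Delta x_j$ be the change in the queue over that interval. Informally,
\[
\E[\sigma_j\Delta x_j]\approx\zeta h\,\partial_u\lambda,\qquad
\E[\sigma_{j-1}\Delta x_j]\approx\zeta h^2\,\partial_x\lambda\,\partial_u\lambda .
\]
The previous assignment is thus an instrument for the queue length. It reveals the sensitivity to congestion, $\partial_x\lambda$, which determines the carryover at all longer lags. The unpredictable part of $\Delta x_j$ has size $h^{\beta+1}+\sqrt{h/n}$. Dividing by $\zeta h^2$ and averaging over $1/h$ intervals gives an error of $\zeta^{-1}(h^{\beta-1/2}+h^{-1}n^{-1/2})$, which is smallest at $h\asymp h_n$. User-level randomization leaves the average price constant and so removes the instrument.

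\subsection{Literature Review}

\paragraph{Experiments with Carryover}
Switchback guarantees typically assume a finite carryover horizon \cite{bsz,hu}, geometric mixing \cite{hw}, or a time-homogeneous ergodic chain \cite{gjr}. Policy-gradient estimators for Bernoulli designs also use mixing, both in stationary \cite{farias} and non-stationary \cite{jpx} environments. These guarantees become informative when the experiment is much longer than the memory of the system. Recent work on fast switchbacks augments truncated policy gradients with forecasts \cite{atpg}. We also use forecasts, in the manner of \cite{rrz}, to estimate lagged causal effects \cite{bs}. We then reconstruct the long lags from the short ones, because truncating at a short lag would discard a fixed share of the effect.

\paragraph{Queueing and Large Markets}
Our scaling is the classical fluid limit for time-varying service networks \cite{kurtz,mmr}. Large-market experiments have been studied in equilibrium or in steady state \cite{jllw,mkw,wx}. Shirani and Bayati \cite{sb} also estimate total effects by learning aggregate dynamics from changes in the treated fraction. They work with a different, message-passing model of interference. To our knowledge, the threshold $D-1/2$, the rate $\eps_n/\zeta$ and the optimal interval length are new, already for one queue.

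\paragraph{System Identification}
Recovering a linear system from a few terms of its impulse response is the idea of Ho and Kalman \cite{hk}, and our rank conditions are those of Silverman and Meadows \cite{sm}. Tsiamis and Pappas \cite{tp} relate the controllability index to the cost of learning a time-invariant linear system. Minasyan et al.\ \cite{mgsh} study regret for unknown time-varying linear systems. Our forecast uses the Chen--Fliess expansion \cite{fliess} and an elementary version of a universal input \cite{sussmann}. Our lower bound combines spline quasi-interpolation \cite{df} with the van Trees argument \cite{gl}. To cover adaptive designs, we apply that argument along a direction that depends on the data.

\section{A Queueing Model of Persistent Congestion}

The scaled state is $x(t)=(x^0(t),\dots,x^d(t))\in n^{-1}\mathbb Z^{d+1}$, for $t\in[0,1]$, with $x(0)$ deterministic. The coordinate $x^0$ starts at zero and accumulates the outcome, such as admissions. There are $q$ prices, and $u\in[-\eta,\eta]^q$ is their offset from reference values, where $\eta\in(0,1)$ is fixed. There are finitely many event types $e$. An event of type $e$ adds $\nu_e/n$ to the state and occurs at rate $n\lambda_e(t,x,u)$. The unknown functions $\lambda_e$ do not depend on $x^0$ and satisfy $0\le\lambda_e\le M(1+|x|)$.

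The analyst observes $Cx(t)$ for a known matrix $C$. The first row of $C$ is $e_0^\top$, which selects the outcome, and the other rows do not involve $x^0$.

A \emph{design} chooses at each time a distribution $\pi_t$ on $[-\zeta,\zeta]^q$, where $0<\zeta\le\eta$. The choice may depend in any predictable way on past observations and on an independent random seed. Events of type $e$ at price $u$ then occur at rate $n\lambda_e(t,x,u)\pi_t(du)$, and the price is recorded with every jump of $Cx$. Under \emph{user-level randomization}, $\pi_t$ is uniform on $\{\pm\zeta\}^q$. Under the \emph{interval switchback} of length $l\le1$, the offset on $(jl,(j+1)l]$ is $\zeta\sigma_j$, where the $\sigma_j$ are independent and uniform on $\{\pm1\}^q$. Regenerative switchbacks are also designs in this sense.

Let $f=\sum_e\nu_e\lambda_e$, and let the fluid path $\bar x$ solve $\bar x'=f(t,\bar x,0)$ from $x(0)$. Let $V(v)$ be the fluid outcome at time $1$ when all offsets are held at $v$. The target is the policy gradient $\tau=V'(0)$.

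Put $L=\lceil\beta\rceil$. The $C^\beta$ norm controls $L-1$ derivatives and the $(\beta-L+1)$-H\"older constant of the last one.

\begin{assu}[Smoothness]\label{as:smooth}
The path $(\bar x^1,\dots,\bar x^d)$ lies in a fixed bounded open box $\mathcal X$, at distance at least $\eta$ from its complement. On this box, each $\lambda_e$ and its partial derivatives in $(x,u)$ up to order $L+3$ are continuous and have $C^\beta$ norm in $t$ at most $M$.
\end{assu}

Write $B(t)=\partial_xf(t,\bar x(t),0)$ and $a(t)=\partial_uf(t,\bar x(t),0)$. Define
\[
v_0=a,\quad v_{k+1}=Bv_k-v_k',\qquad O_0=C,\quad O_{i+1}=O_iB+O_i'.
\]
The columns of $v_k$ are directions that a price reaches in $k+1$ steps. The rows of $O_i$ are features of the state that reach the data in $i$ steps.

\begin{assu}[Depth]\label{as:depth}
For integers $r\ge1$ and $s\ge0$, the following two matrices exist at every $t$ and have $d$th singular value at least $\eta$: the matrix $[v_0,\dots,v_{r-1}]$ without row $0$, and the stacked matrix $[O_0;\dots;O_s]$ without column $0$. The \emph{depth} is $D=r+s$.
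\end{assu}

Fix a network, meaning $d,q,(\nu_e),C$ and $\mathcal X$. Let $\cP$ be the class of systems on it that satisfy both assumptions. Constants in $\lesssim$ may depend on the network, on $\beta,r,s,M,\eta$, and on the order of a moment, but not on $n$, $\zeta$ or the design.

\begin{exam}[A rush hour]\label{ex:queue}
Admissions have jump $(1,1)$ and rate $n\lambda(t,x^1,u)$. Departures have jump $(0,-1)$ and rate $n\mu\one\{x^1>0\}$, and $C=I$. This is the queue of \cite{li} with horizon $T=n$ and a backlog of order $n$. If the fluid queue stays positive and $|\partial_u\lambda|\ge\eta$, then $(r,s)=(1,0)$.
\end{exam}

\begin{exam}[A fleet]
Let $x^1$ be the fraction of vehicles that are idle. Bookings occur at rate $n\lambda(t,x^1,u)$, and trips end at rate $n\mu(t)(1-x^1)$. Suppose that only bookings are recorded. If $\partial_u\lambda$ and $\partial_x\lambda$ are bounded away from zero, then $(r,s)=(1,1)$. A fully observed network of any size has depth one when the prices directly move the state in every direction.
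\end{exam}

\subsection{Two representations of the policy gradient}

Let $\Phi(t,t')$ be the fundamental matrix of $y'=By$. Differentiating the fluid equation gives
\begin{equation}\label{eq:wde}
\tau=y^0(1),\qquad y(t)=\int_0^t\Phi(t,t')a(t')\one\,dt'.
\end{equation}
In Example~\ref{ex:queue}, this reads $\tau=\int_0^1\partial_u\lambda\,\exp(\int_t^1\partial_x\lambda)\,dt$. It is again a weighted direct effect, but the weights are no longer determined by occupation frequencies.

The second representation uses only effects at short lags. Take $h=1/m$ and $t_j=jh$. Extend $B$ and $a$ to $[-1,2]$ by their Taylor polynomials at the endpoints, and define
\begin{align*}
v_0^h(t)&=\frac1h\int_{t-h}^t\Phi(t,t')a(t')\,dt',&
v^h_{k+1}(t)&=\frac{\Phi(t,t-h)v_k^h(t-h)-v_k^h(t)}h,\\
O_0^h(t)&=C,&
O^h_{i+1}(t)&=\frac{O_i^h(t+h)\Phi(t+h,t)-O_i^h(t)}h.
\end{align*}
Let $R_j$ be the matrix with blocks $O_i^h(t_j)v_k^h(t_j)$, for $0\le i\le s+1$ and $0\le k<r$. Its entries are finite differences of the first-order effects of the $r$ assignments before $t_j$ on the observations at $t_j,\dots,t_{j+s+1}$. Let $H_j$ consist of block rows $0,\dots,s$ of $R_j$, and let $U_j$ consist of block rows $1,\dots,s+1$. Let $J$ delete the first coordinate of a vector. Put
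\[
\Gamma_j=U_j(JH_j)^\dagger J,\qquad
b_j=(\text{block column $0$ of }H_{j+1})\,\one ,
\]
where $\dagger$ denotes the pseudoinverse.

\begin{theo}[Short lags determine the total effect]\label{th:rep}
Let $\beta>D-1/2$. The following hold for all sufficiently small $h$, uniformly over $\cP$. The matrix $JH_j$ has rank $d$, with nonzero singular values at least $\eta^2/4$. The gradient $\tau$ is exactly the first coordinate of $w_m$, where
\begin{equation}\label{eq:rec}
w_0=0,\qquad w_{j+1}=w_j+h\Gamma_jw_j+hb_j .
\end{equation}
The $w_j$ are bounded, and $\Gamma_j$ and $b_j$ are the values at $t_j$ of functions bounded in $C^{\beta-s}$.
\end{theo}

\subsection{Plug-in estimation}\label{sec:est}

Run the interval switchback of length $h=1/m$, with $m=\lceil1/h_n\rceil$. Write $x_j=x(t_j)$, and let $\Delta$ be the forward difference in $j$. Let $\F_j$ be generated by the path up to $t_j$ and by $\sigma_0,\dots,\sigma_{j-1}$.

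\paragraph{Forecasts.}
Let $\mathbb A$ be the algebra of noncommutative polynomials in symbols $E_\sigma$, $\sigma\in\{\pm1\}^q$, with monomials of degree above $L$ set to zero. Then
\[
S_{i_0,i}=\exp(E_{\sigma_{i_0}})\cdots\exp(E_{\sigma_{i-1}}),\qquad S_{i_0,i_0}=1,
\]
is a finite vector of features of the assignments. Lemma~\ref{lem:word} provides a fixed finite pattern $\omega$ of assignments along which these features span $\mathbb A$.

At time $t_{j-r}$, find the latest completed occurrence of $\omega$, and let $i_0$ be its starting index. Regress $Cx_i$ on $S_{i_0,i}$ by least squares over that occurrence. The fit gives forecasts $\hat x_i$ of $Cx_i$, for $j\le i\le j+s+1$, as known functions of the assignments still to come. If $\omega$ has not yet occurred, set $\hat x_i=0$.

\paragraph{Lagged effects.}
Define the instruments
\[
Z_{j,k}=\sum_{\ell=0}^k(-1)^{k-\ell}\binom k\ell\sigma_{j-1-\ell}.
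\]
Using the forecasts made at $t_{j-r}$, let $\hat R_j$ have blocks
\begin{equation}\label{eq:aipw}
\frac{(\Delta^iCx_j-\Delta^i\hat x_j)Z_{j,k}^\top+\E[\Delta^i\hat x_j\,Z_{j,k}^\top\mid\F_{j-r}]}{\zeta h^{i+k+1}}.
\end{equation}
The expectation is a computable average over assignments. Extract $\hat H_j$, $\hat U_j$ and $\hat b_j$ as before.

\paragraph{Recursion.}
Let $G$ act on a matrix as the pseudoinverse does, except that a singular value $\varsigma$ is replaced by $\min\{1/\varsigma,16\varsigma/\eta^4\}$. The map $G$ is bounded. It is also Lipschitz, because it applies an odd Lipschitz function to the symmetric dilation of the matrix.

Let $j_0=\lceil\log^2n\rceil$, and call $j$ \emph{regular} if $j_0\le j\le m-s-2$. For regular $j$, set $\hat\Gamma_j=\hat U_jG(J\hat H_j)J$. For other $j$, obtain $\hat\Gamma_j$ and $\hat b_j$ by polynomial extrapolation from the nearest $L$ regular indices. Let $\Pi$ project onto a fixed ball that contains all $w_j$ for all systems in $\cP$. Compute
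\[
\hat w_0=0,\qquad \hat w_{j+1}=\hat w_j+h\hat\Gamma_j\Pi(\hat w_j)+h\hat b_j .
\]
The estimator $\hat\tau$ is the first coordinate of $\Pi(\hat w_m)$. If $n$ is too small for this construction, set $\hat\tau=0$.

\section{Minimax Behavior under Non-Stationarity}

For a design $\pi$ and an estimator $\tilde\tau$, write
$\mathcal R(\pi,\tilde\tau)=\sup_{\cP}\{\E(\tilde\tau-\tau)^2\}^{1/2}$.

\begin{theo}[Upper bound]\label{th:upper}
Let $\beta>D-1/2$. On every network, the switchback and estimator of Section~\ref{sec:est} satisfy
\[
\mathcal R(\pi,\hat\tau)\lesssim\min\{1,\ \eps_n/\zeta+\zeta\}.
\]
\end{theo}

The lower bounds concern a \emph{line network} of $r+s$ stations, of which the first $s$ are hidden. It is specified in Section~\ref{sec:lower}. For $(r,s)=(1,0)$ it is the queue of Example~\ref{ex:queue}.

\begin{theo}[Lower bound for all designs]\label{th:lower}
Fix $r\ge1$, $s\ge0$ and $\beta>0$. Take $M$ sufficiently large and $\eta$ sufficiently small. On the line network, for all $n$ and all $\zeta\le\eta$,
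\[
\inf_{\pi,\tilde\tau}\mathcal R(\pi,\tilde\tau)\gtrsim\min\{1,\ \eps_n/\zeta\}.
\]
\end{theo}

The bounds match whenever $\zeta^2\le\eps_n$. Since $\eps_n\ge n^{-1/2}$, this range contains the small-perturbation regime $\sqrt n\,\zeta^2\to0$ of \cite{li}.

The threshold for consistency needs no such restriction. If $\beta>D-1/2$, the choice $\zeta=\sqrt{\eps_n}$ gives uniform consistency. If $\beta\le D-1/2$, the minimax error is bounded away from zero for every $\zeta\le\eta$. For a single queue the threshold is $1/2$, the critical H\"older exponent of Brownian motion. With Lipschitz demand, the optimal interval has length of order $n^{-1/3}$ and $\eps_n=n^{-1/6}$.

\begin{rema}[Finite markets]
Let $V_n(v)=\E[x^0(1)]$ when all offsets are held at $v$. The fluid approximation \cite{kurtz} gives $V_n(v)=V(v)+O(n^{-1/2})$ for small $v$. Hence
\[
\frac{V_n(\zeta)-V_n(-\zeta)}{2\zeta}=\tau+O\Big(\zeta+\frac1{\zeta\sqrt n}\Big).
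\]
When $\beta>D-1/2$ and $\eps_n\le\zeta=o(\sqrt{\eps_n})$, the remainder is $o(\eps_n/\zeta)$. The same minimax rate then holds for this normalized global treatment effect in the finite market.
\end{rema}

\section{Randomization at the User Level}

User-level randomization is the limit of the interval switchback as $l\to0$. The next result bounds the cost of intervals that are too short or too long, whatever estimator is used.

\begin{theo}[Interval length]\label{th:interval}
Consider the setting of Theorem~\ref{th:lower}.
\begin{enumerate}
\item[(a)] Under user-level randomization, $\inf_{\tilde\tau}\mathcal R(\pi,\tilde\tau)\gtrsim1$. This remains true if the rates are known not to depend on time.
\item[(b)] Fix $0<\kappa<\min\{1/2,\beta+1/2-D\}$. For the interval switchback of length $l$, with a constant that may also depend on $\kappa$,
\[
\inf_{\tilde\tau}\mathcal R(\pi,\tilde\tau)\gtrsim
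\min\Big\{1,\ \frac{\eps_n}\zeta\max\big\{(h_n/l)^{1/2},(l/h_n)^\kappa\big\}\Big\}.
\]
\end{enumerate}
\end{theo}

Thus, when $\zeta^2\le\eps_n$ and $\eps_n/\zeta\to0$, the minimax rate requires $l\asymp h_n$. Part (a) is compatible with \cite{li}. There the queue capacity is fixed, so natural fluctuations visit every queue length many times. Here they move the scaled queue by only $n^{-1/2}$, which yields a bounded amount of information about the response to congestion.

\section{Implications for Practice}

When congestion persists, a large customer base does not make a user-level test informative about the total effect. The design has to move the aggregate state. It does not have to wait for that state to settle. The order of the optimal interval depends on traffic volume and on the smoothness of demand, and is the same at every depth. Recording intermediate queues, or randomizing prices separately across stations, can lower the depth and improve the rate without changing the interval.

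These results have limits. The fluid path must stay where the rates are smooth, which excludes a single-server queue that empties during the experiment. The procedure uses $\beta$, $r$, $s$, $M$ and $\eta$. Its constants are not optimized and may be large. We do not determine the exact rate for perturbations larger than $\sqrt{\eps_n}$.

\section{Proofs of Theorems \ref{th:rep}--\ref{th:interval}}

The propositions stated in this section are proved in Appendix~\ref{app}.

\subsection{Proof of Theorem \ref{th:rep}}

By Assumption~\ref{as:smooth} and the chain rule, $B$ and $a$ are bounded in $C^\beta$. The Peano--Baker series for $\Phi$ shows that $B^h(t)=(\Phi(t+h,t)-I)/h$ and $v_0^h$ are bounded in $C^\beta$, and that they converge uniformly to $B$ and $a$. The recursions can be written as
\begin{align*}
O^h_{i+1}(t)&=O_i^h(t+h)B^h(t)+\{O_i^h(t+h)-O_i^h(t)\}/h,\\
v^h_{k+1}(t)&=B^h(t-h)v_k^h(t-h)-\{v_k^h(t)-v_k^h(t-h)\}/h.
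\end{align*}
A difference quotient is an average of a derivative. Hence $O_i^h$ is bounded in $C^{\beta+1-i}$ for $i\le s+1$, and $v_k^h$ is bounded in $C^{\beta-k}$ for $k<r$. All these exponents are positive. Uniform convergence and boundedness in a H\"older norm imply convergence in all norms of lower order. By induction, $O_i^h\to O_i$ for $i\le s$ and $v_k^h\to v_k$ for $k<r$, uniformly over $t$ and $\cP$.

Put $O=[O^h_0;\dots;O^h_s]$, $O^+=[O^h_1;\dots;O^h_{s+1}]$ and $v=[v^h_0,\dots,v^h_{r-1}]$. Since $Be_0=0$, column $0$ vanishes in both $JO$ and $O^+$. Let a circle denote deletion of state coordinate $0$. At $t_j$,
\[
JH_j=(JO)^\circ v^\circ,\qquad U_j=(O^+)^\circ v^\circ .
\]
For small $h$, Assumption~\ref{as:depth} shows that $(JO)^\circ$ has full column rank and $v^\circ$ has full row rank, each with singular values at least $\eta/2$. This proves the claim about $JH_j$. It also gives
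\[
\Gamma_j=(O^+)^\circ\{(JO)^\circ\}^\dagger J,\qquad\text{and so}\qquad \Gamma_jO=O^+ .
\]
The stated smoothness of $\Gamma_j$ and $b_j$ follows.

Finally, put $w_j=O(t_j)y(t_j)$. By \eqref{eq:wde}, $y(t_{j+1})=\Phi(t_{j+1},t_j)y(t_j)+hv_0^h(t_{j+1})\one$. By definition, $O(t_{j+1})\Phi(t_{j+1},t_j)=O(t_j)+hO^+(t_j)$. Together these give \eqref{eq:rec}. The first coordinate of $w_m$ is $y^0(1)=\tau$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

Write $\rho=h^{\beta+1/2-D}/\zeta\asymp\eps_n/\zeta$, and let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. Since $\hat\tau$ and $\tau$ are bounded, we may assume that $\rho\le1$, that $\zeta$ is small and that $n$ is large.

We first localize. Multiply the rates by a smooth function of $x$ that is supported in $\mathcal X$ and equals one at distance at least $\eta/2$ from its complement. The bounds of Assumption~\ref{as:smooth} then hold globally, up to a constant. Let $W(t)=x(t)-x(0)-\int_0^tf$ be the martingale part of the modified process. It remains a martingale given all the assignments. The Burkholder--Davis--Gundy inequality gives, for integers $g\ge1$,
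\begin{equation}\label{eq:bdg}
\Big\|\sup_{t_j\le t\le t_{j+g}}|W(t)-W(t_j)|\Big\|_p\lesssim\sqrt{gh/n}\lesssim\sqrt g\,h^{\beta+1}.
\end{equation}
This also holds conditionally on $\F_j$ and the assignments. By Gr\"onwall's inequality,
\begin{equation}\label{eq:fluid}
\sup|x-\bar x|\lesssim\zeta+\sup|W|,\qquad \big\|\sup|W|\big\|_p\lesssim n^{-1/2}.
\end{equation}
The original and modified processes can therefore be coupled to agree outside an event of probability $O(1/n)$. That event adds $O(n^{-1/2})=O(\rho)$ to the error, so we work with the modified process.

Let $\bar R_j=\E[\hat R_j\mid\F_{j-r}]$, with submatrices $\bar H_j$ and $\bar U_j$. The following hold for $j_0\le j\le m-s-1$ and every fixed $p$.

\begin{prop}\label{pr:bias}
$\|\bar R_j-R_j\|_p\lesssim\zeta+\rho\sqrt h$.
\end{prop}

\begin{prop}\label{pr:forecast}
The forecasts made at $t_{j-r}$ satisfy $\|\hat x_i-Cx_i\|_p\lesssim h^{\beta+1}$ for $j\le i\le j+s+1$.
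\end{prop}

By \eqref{eq:aipw} and Proposition~\ref{pr:forecast}, block $(i,k)$ of $\hat R_j-\bar R_j$ has $L^p$ norm $O(h^{\beta-i-k}/\zeta)$. Thus
\[
\|\hat H_j-\bar H_j\|_p\lesssim\rho\sqrt h,\qquad \|\hat U_j-\bar U_j\|_p\lesssim\rho/\sqrt h .
\]
For regular $j$, let $\Xi_j=(\hat U_j-\bar U_j)G(J\bar H_j)J$. This matrix is $\F_{j+s+1}$-measurable and has mean zero given $\F_{j-r}$. Theorem~\ref{th:rep} gives $G(JH_j)=(JH_j)^\dagger$, so
\[
\hat\Gamma_j-\Gamma_j-\Xi_j=\hat U_j\{G(J\hat H_j)-G(J\bar H_j)\}J+\{\bar U_jG(J\bar H_j)-U_jG(JH_j)\}J.
\]
The first term has norm $O((1+\rho/\sqrt h)\rho\sqrt h)=O(\rho)$, and Proposition~\ref{pr:bias} bounds the second. Hence, for regular $j$,
\begin{equation}\label{eq:dec}
\|\Xi_j\|_p\lesssim\rho/\sqrt h,\qquad
\|\hat\Gamma_j-\Gamma_j-\Xi_j\|_p+\|\hat b_j-b_j\|_p\lesssim\rho+\zeta .
\end{equation}

We claim that, uniformly in $k\le m$,
\begin{equation}\label{eq:sum}
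\Big\|h\sum_{j<k}\big\{(\hat\Gamma_j-\Gamma_j)\Pi(\hat w_j)+\hat b_j-b_j\big\}\Big\|_2\lesssim\rho+\zeta .
\end{equation}
Consider first the $O(j_0)$ indices with $j<2j_0$ or $j>m-s-2$. By \eqref{eq:dec} and the smoothness in Theorem~\ref{th:rep}, their coefficient errors are $O(j_0^L(\rho/\sqrt h+\zeta+h^{\beta-s}))$. Since $h^{\beta-s}\le\rho$, they contribute $O(j_0^{L+1}\sqrt h\,(\rho+\zeta))$, which is negligible.

For the remaining indices, \eqref{eq:dec} leaves only $h\sum_j\Xi_j\Pi(\hat w_j)$ to bound. Here $\|\hat w_j-\hat w_{j-D}\|_4\lesssim\sqrt h$, so replacing $\hat w_j$ by $\hat w_{j-D}$ costs $O(\rho)$. The vector $\hat w_{j-D}$ is $\F_{j-r}$-measurable. The terms $\Xi_j\Pi(\hat w_{j-D})$ are therefore orthogonal when their indices differ by more than $D$. Their sum, multiplied by $h$, has norm $O(h\sqrt m\,\rho/\sqrt h)=O(\rho)$. This proves \eqref{eq:sum}.

Subtract \eqref{eq:rec} from the estimated recursion and use $|\Pi(\hat w_j)-w_j|\le|\hat w_j-w_j|$. This gives
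\[
\|\hat w_k-w_k\|_2\lesssim\rho+\zeta+h\sum_{j<k}\|\hat w_j-w_j\|_2 .
\]
The discrete Gr\"onwall inequality completes the proof. \qed

\subsection{Proof of Theorems \ref{th:lower} and \ref{th:interval}}\label{sec:lower}

We build a family in which a change in the response to congestion can be almost cancelled by a change in baseline demand. The cancelling change depends on the prices that the design chooses. We may assume $\beta\ge D-1/2$, since the family for $\beta=D-1/2$ also belongs to every rougher class.

\paragraph{The line network.}
Customers move through stations $1,\dots,D$ in order. Stations $1,\dots,D-1$ have infinitely many servers of unit rate. Station $D$ has one server of rate $n(s+1)$. The outcome counts entries to station $s+1$. The analyst observes the outcome and stations $s+1,\dots,D$. Initially $x^i=\min\{i,s+1\}$ for $1\le i<D$, and $x^D=1$. Take $\mathcal X=(1/4,s+2)^D$ and $q=s+1$.

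Outside customers enter station $i\le s+1$ at rate $n$ times
\[
1-u_i+c(t)\one\{i=s+1\}-\theta\,\varphi(x^D-\bar x^D(t))\one\{i=1\}.
\]
Here $\theta\in[0,\theta_0]$ and the function $c$ are unknown. The function $\varphi$ is fixed, smooth and nondecreasing, with $\varphi(g)=g$ for $|g|\le1/2$ and $|\varphi|\le1$.

On functions on $[0,1]$, let $\mathsf I$ be integration from $0$ and let $\mathsf E$ be convolution with $e^{-t}$. These operators commute. Put $K=\mathsf I\mathsf E^{r-1}$ and $Q=\mathsf E^sK$. In the rates above we set $\bar x^D=1+Kc$, which is then the fluid path of station $D$ for every $\theta$.

The matrices $B$ and $a$ are constant in time. At $\theta=0$, each hidden station has its own price, and price $s+1$ first reaches station $s+1+k$ through $v_k$. The outcome row of $O_i$ first involves station $s+1-i$, for $1\le i\le s$. Both rank conditions therefore hold, and they persist for small $\theta$. So the system belongs to $\cP$ when $\theta_0$, $\eta$ and $\|c\|_{C^\beta}$ are small.

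For a design, write $\bar u(t)=\int u\,\pi_t(du)$ and $\tilde u=\sum_i\mathsf E^{s+1-i}\bar u_i$. Put $g=x^D-\bar x^D$. Let $W$ be the martingale part of $x$, so that $\E\sup|W|^2\lesssim1/n$. Until $|g|$ reaches $1/2$, the dynamics are linear and give
\begin{equation}\label{eq:gap}
(1+\theta Q)g=-K\tilde u+O(\sup|W|).
\end{equation}
As $\zeta\le\eta$ is small, $|g|$ stays below $1/2$ with probability $1-O(1/n)$.

In the fluid model, the offsets change the outcome rate by $-\tilde u-\theta\mathsf E^sg=-(1+\theta Q)^{-1}\tilde u$. Thus
\[
\tau(\theta)=-\int_0^1(1+\theta Q)^{-1}\sum_{i=0}^s\mathsf E^i1\,dt .
\]
This does not depend on $c$. For small $\theta_0$, its derivative is bounded below by a positive constant.

\paragraph{The likelihood.}
Reveal which recorded events belong to customers who were present at time $0$ and are leaving station $s$. This can only help the analyst. The other entries to station $s+1$ have intensity $n\Lambda_t(u)\pi_t(du)$ with respect to the observed history, where
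\begin{equation}\label{eq:intensity}
\Lambda(u)=1-u_{s+1}+c+\sum_{i\le s}\mathsf E^{s+1-i}(1-\bar u_i)-\theta\,\mathsf E^s\varphi(g)\ \ge\ 1/2 .
\end{equation}
We take left limits in $g$. To verify \eqref{eq:intensity}, generate the hidden customers by thinning a Poisson random measure, and index its points by the time at which they would reach station $s+1$. Whether a point is retained depends only on its marks and on observations before its entry time, which is earlier. The retention region is therefore predictable, and integrating over it gives the convolutions above.

All other recorded events have intensities free of $(\theta,c)$. Up to a parameter-free factor, the likelihood is the product of $\Lambda_t(u)$ over the entries just described, multiplied by $\exp\{-n\iint\Lambda_t(u)\pi_t(du)\,dt\}$.

\paragraph{The prior.}
In this proof, $h\le1/2$ is a power of two with $h\asymp h_n$. Let $\mathsf N$ be the B-spline with integer knots and support $[0,L+D+2]$. For $\alpha=(\delta,j)$, with $\delta\in\{1/2,1/4,\dots,h\}$ and $0\le j<1/\delta$, put $\mathsf N_\alpha(t)=\mathsf N(t/\delta-j)$. This function vanishes up to its \emph{start time} $j\delta$. Set
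\[
c=\sum_\alpha A_\delta\xi_\alpha\mathsf N_\alpha,\qquad
A_\delta=c_0h^\beta(\delta/h)^{D-1/2+\kappa}.
\]
We take $\kappa=0$, except in the proof of Theorem~\ref{th:interval}(b). The $\xi_\alpha$ are independent with density $\varpi(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$. The parameter $\theta$ is independent of them, with the same density rescaled to $[0,\theta_0]$.

The terms at scale $\delta$ have $C^\beta$ norm $O(c_0(h/\delta)^{\beta+1/2-D-\kappa})$. These norms are summable if $\beta>D-1/2$. If $\beta=D-1/2$, the increment of $c^{(D-1)}$ over a distance $t$ is at most a constant times $c_0\sum_\delta\sqrt\delta\min\{1,t/\delta\}\lesssim c_0\sqrt t$. In both cases $\|c\|_{C^\beta}\lesssim c_0$, so the prior is supported on $\cP$ for a small constant $c_0$.

\paragraph{The cancelling direction.}
Define $z=-(1+\theta Q)^{-2}Q\tilde u$, and extend it by zero to negative times. It depends on $\theta$ and on the data, but not otherwise on $\xi$.

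\begin{prop}\label{pr:spline}
There are coefficients $\gamma_\alpha$, linear in $z$ and determined by $z$ up to the start time of $\alpha$, such that $z_h=\sum_\alpha\gamma_\alpha\mathsf N_\alpha$ satisfies the following. For every design,
\begin{equation}\label{eq:sp1}
\sum_\alpha\delta^{1-2D}\gamma_\alpha^2\lesssim\zeta^2,\qquad \sup_{[0,1]}|z_h-z|\lesssim\zeta h^D.
\end{equation}
For the interval switchback of length $l$, with $\psi(\delta)=\min\{l/\delta,\delta/l\}$,
\begin{equation}\label{eq:sp2}
\delta^{1-2D}\sum_j\E\gamma_{\delta,j}^2\lesssim\zeta^2\psi(\delta),\qquad
\E\int_0^1(z_h-z)^2\lesssim\zeta^2h^{2D}\psi(h).
\end{equation}
\end{prop}

For fixed data, consider the vector field
\[
\mathcal D=\partial_\theta+\sum_\alpha(\gamma_\alpha/A_\delta)\,\partial_{\xi_\alpha}.
\]
Its divergence in $(\theta,\xi)$ is zero. Let $\mathsf p$ be the joint density of the parameters and the data, which vanishes on the boundary of the parameter box. By truncation we may assume that $\tilde\tau$ is bounded. Integration by parts at fixed data gives $\E[(\tilde\tau-\tau)\mathcal D\log\mathsf p]=\E\tau'(\theta)$. By the Cauchy--Schwarz inequality,
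\begin{equation}\label{eq:vt}
\mathcal R(\pi,\tilde\tau)^2\gtrsim1/\mathcal I,\qquad \mathcal I=\E(\mathcal D\log\mathsf p)^2 .
\end{equation}

The score $\mathcal D\log\mathsf p$ has three parts. The prior of $\theta$ contributes a bounded second moment.

The prior of $\xi$ contributes $\sum_\alpha(\gamma_\alpha/A_\delta)(\varpi'/\varpi)(\xi_\alpha)$. Each $\xi_\alpha$ is independent of the other parameters and the data up to its start time, taken jointly. When ordered by start time, the summands are therefore martingale differences. Their sum has second moment $O(\sum_\alpha\E\gamma_\alpha^2/A_\delta^2)$.

The likelihood contributes the integral of $\mathcal D\Lambda/\Lambda$ against the compensated entry process. Since $\mathcal Dc=z_h$ and $\mathcal Dg=-Kz_h$,
\[
\mathcal D\Lambda=z_h-\mathsf E^s\varphi(g)+\theta\,\mathsf E^s\{\varphi'(g)Kz_h\}.
\]
This process is bounded. It is predictable given the parameters, because $\gamma_\alpha$ is known by the time $\mathsf N_\alpha$ becomes nonzero. On the event $\sup|g|<1/2$, equation \eqref{eq:gap} gives $\mathsf E^sg=(1+\theta Q)z+O(\sup|W|)$, and so
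\[
\mathcal D\Lambda=(1+\theta Q)(z_h-z)+O(\sup|W|).
\]
The complementary event has probability $O(1/n)$. By the martingale isometry, this part of the score has second moment $O(1+n\E\int(z_h-z)^2)$.

Now $A_\delta^2\asymp\eps_n^2\delta^{2D-1}(\delta/h)^{2\kappa}$ and $nh^{2D}\asymp\eps_n^{-2}$. Therefore
\begin{equation}\label{eq:info}
\mathcal I\lesssim1+\eps_n^{-2}\Big\{\sum_\alpha(h/\delta)^{2\kappa}\delta^{1-2D}\E\gamma_\alpha^2+h^{-2D}\,\E\int_0^1(z_h-z)^2\Big\}.
\end{equation}
With \eqref{eq:sp1}, this gives $\mathcal I\lesssim1+\zeta^2/\eps_n^2$ for every design. Theorem~\ref{th:lower} follows from \eqref{eq:vt}.

Under user-level randomization, $\bar u=0$. Hence $z=0$, $\mathcal D=\partial_\theta$ and $\mathcal I\lesssim1$. The same calculation applies with $c$ fixed at zero, which proves Theorem~\ref{th:interval}(a).

For part (b), insert \eqref{eq:sp2} into \eqref{eq:info}. Since $0<2\kappa<1$, summing geometric series gives
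\[
\sum_{\delta\ge h}(h/\delta)^{2\kappa}\psi(\delta)\lesssim\min\{l/h,(h/l)^{2\kappa}\}.
\]
Thus $\mathcal I\lesssim1+(\zeta/\eps_n)^2\min\{l/h,(h/l)^{2\kappa}\}$, and \eqref{eq:vt} gives the claim. \qed

\appendix
\section{Additional Proofs}\label{app}

\subsection{A lemma on assignment patterns}

\begin{lemm}\label{lem:word}
There is a finite sequence $\omega_1,\dots,\omega_k$ in $\{\pm1\}^q$ such that the products $\exp(E_{\omega_1})\cdots\exp(E_{\omega_i})$, for $0\le i\le k$, span $\mathbb A$.
\end{lemm}

\begin{proof}
The span of all finite products of the elements $\exp(E_\sigma)$ is an algebra containing $1$. It contains each $E_\sigma$, because the logarithm series terminates in $\mathbb A$. It therefore equals $\mathbb A$.

Suppose the partial products of some sequence span a proper subspace. The last of them is invertible, so the products obtained from all continuations of the sequence still span $\mathbb A$. Some continuation must then enlarge the subspace. Since $\mathbb A$ is finite dimensional, finitely many continuations suffice.
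\end{proof}

\subsection{Proof of Proposition \ref{pr:bias}}

Block $(i,k)$ of $\bar R_j$ is $\E[\Delta^iCx_jZ_{j,k}^\top\mid\F_{j-r}]/(\zeta h^{i+k+1})$. On $[t_{j-r},t_{j+s+1}]$, let $x^*$ solve the fluid equation from $x_{j-r}$ under the same assignments. Gr\"onwall's inequality gives
\[
x-x^*=W-W(t_{j-r})+O\big(h\sup|W-W(t_{j-r})|\big).
\]
The martingale increment is centered given $\F_{j-r}$ and all assignments. By \eqref{eq:bdg}, replacing $x$ with $x^*$ changes the block by $O(h^{\beta+2}/(\zeta h^{D+1}))=O(\rho\sqrt h)$.

After this replacement, the block is a deterministic function $\mathcal G(x_{j-r},\zeta)$. Since $\E Z_{j,k}=0$, it extends to $\zeta=0$ as a derivative. Starting from $\bar x(t_{j-r})$, we have
\[
\partial_\zeta x_j^*\big|_{\zeta=0}=h\sum_{\ell<r}\Phi(t_j,t_{j-\ell})v_0^h(t_{j-\ell})\sigma_{j-1-\ell}.
\]
The expectation of this vector times $Z_{j,k}^\top$ is $h^{k+1}v_k^h(t_j)$. Later assignments are independent of $Z_{j,k}$. The chain rule therefore gives $\mathcal G(\bar x(t_{j-r}),0)=O_i^h(t_j)v_k^h(t_j)$. By \eqref{eq:fluid} and the bound $n^{-1/2}\lesssim\rho\sqrt h$, it remains to show that $\mathcal G$ is Lipschitz in $(x,\zeta)$, uniformly in $h$.

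Let $\Psi_\sigma$ act on $(t,x,\zeta)$ by following the fluid equation for time $h$ with offset $\zeta\sigma$, leaving $\zeta$ fixed. For uniform $\sigma$, define
\[
\mathsf PF=\E[F\circ\Psi_\sigma],\qquad \mathsf A=\frac{\mathsf P-1}h,\qquad
\mathsf SF=\frac{\E[(F\circ\Psi_\sigma)\sigma^\top]}{\zeta h}.
\]
Independence of the assignments gives $\mathcal G=\mathsf T_k\mathsf A^i(Cx)$ at time $t_{j-r}$, where
\begin{equation}\label{eq:comm}
\mathsf T_k=h^{-k}\sum_{\ell=0}^k(-1)^{k-\ell}\binom k\ell\mathsf P^{r-1-\ell}\mathsf S\mathsf P^\ell
=\mathsf P^{r-1-k}[\cdots[\mathsf S,\mathsf A],\dots,\mathsf A].
\end{equation}
There are $k$ commutators on the right. The identity follows from $[\,\cdot\,,\mathsf P]=h[\,\cdot\,,\mathsf A]$.

Let $\tilde f$ be the Taylor polynomial of $f$ in $t$ at $t_{j-r}$, of degree $L-1$. Use tildes for the corresponding flows and operators. Then $\tilde\Psi_\sigma=\mathrm{id}+h\Theta(t,x,\zeta\sigma)$, where $\Theta$ and its derivatives up to order $L+3$ in all arguments are bounded. The fundamental theorem of calculus shows that $\tilde{\mathsf A}$ and $\tilde{\mathsf S}$ each cost one derivative in $(t,x,\zeta)$, with bounds independent of $h$. For $\tilde{\mathsf S}$, first subtract the value of $F$ along the flow with zero offset, which is allowed because $\E\sigma=0$. By \eqref{eq:comm}, $\tilde{\mathsf T}_k$ costs $k+1$ derivatives.

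Over a bounded number of steps, the flows of $f$ and $\tilde f$ differ by $O(h^{\beta+1})$. So do their derivatives in $(x,\zeta)$ up to order $L+2$. Hence $\mathsf A^i(Cx)-\tilde{\mathsf A}^i(Cx)$ and these derivatives are $O(h^{\beta+1-i})=O(1)$. It follows that $F=\mathsf A^i(Cx)|_{t=t_j}$ has bounded derivatives in $(x,\zeta)$ of orders $1,\dots,r+2$. Here we used $i\le s+1$ and $L\ge D$.

The value of $\mathsf T_kF$ at $t_{j-r}$ uses $F$ only at $t_j$, so we may regard $F$ as constant in $t$. Then $\tilde{\mathsf T}_kF$ has bounded first derivatives. The function $\zeta h^{k+1}(\mathsf T_k-\tilde{\mathsf T}_k)F$ is $O(h^{\beta+1})$ together with two derivatives in $(x,\zeta)$, and it vanishes at $\zeta=0$. Thus $(\mathsf T_k-\tilde{\mathsf T}_k)F$ has first derivatives of size $O(h^{\beta-k})=O(1)$. This proves the Lipschitz bound. \qed

\subsection{Proof of Proposition \ref{pr:forecast}}

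Condition on all assignments, and suppose that $\omega$ has occurred. Put $g=j+s+1-i_0$. Let $\tilde f$ be the Taylor polynomial of $f$ in $t$ at $t_{i_0}$, of degree $L-1$. Let $\tilde x$ solve the corresponding fluid equation from $x_{i_0}$ under the same assignments. By Gr\"onwall's inequality and \eqref{eq:bdg},
\[
\Big\|\max_{i_0\le i\le i_0+g}|x_i-\tilde x_i|\Big\|_p\lesssim(gh)^{\beta+1}.
\]
Let $\mathcal L_\sigma=\partial_t+\tilde f(t,x,\zeta\sigma)\cdot\partial_x$. Along $\tilde x$, the time derivative of a function $F$ is $\mathcal L_\sigma F$, where $\sigma$ is the current assignment. Integrating this identity $L+1$ times gives
\[
C\tilde x_i=\ell(S_{i_0,i})+O((gh)^{L+1}).
\]
Here $\ell$ is the linear map that sends a monomial $E_{\sigma^{(1)}}\cdots E_{\sigma^{(k)}}$ to the value of $h^k\mathcal L_{\sigma^{(1)}}\cdots\mathcal L_{\sigma^{(k)}}(Cx)$ at $(t_{i_0},x_{i_0})$.

The regression has a fixed design matrix, which has full rank by Lemma~\ref{lem:word}. It therefore recovers $\ell$ with $L^p$ error $O(h^{\beta+1})$. Since $|S_{i_0,i}|\lesssim g^L$, the conditional forecast error is $O(g^{L+1}h^{\beta+1})$.

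Disjoint blocks of assignments match $\omega$ independently, each with a fixed positive probability. Hence $g$ has an exponential tail, and averaging gives the claimed bound. The probability that $\omega$ has not occurred by index $j_0-r$ is smaller than any power of $1/n$. Since $x_i$ has bounded moments, this event is negligible. \qed

\subsection{Proof of Proposition \ref{pr:spline}}

\paragraph{Construction.}
Put $L'=L+D+2$. We use three standard properties of $\mathsf N$. Its integer shifts are linearly independent. Their locally finite linear combinations include all polynomials of degree below $L'$. Finally, $\mathsf N(t/2)$ is a linear combination of $\mathsf N(t-k)$, $0\le k\le L'$.

The coefficient of $\mathsf N(t)$ in the expansion of such a polynomial is a linear functional of that polynomial. It is therefore a fixed combination of the values at $0,-1,\dots,1-L'$, say with weights $\mu_k$. By shift invariance, the operator
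\[
P_\delta z(t)=\sum_{j\in\mathbb Z}\Big\{\sum_{k=0}^{L'-1}\mu_kz((j-k)\delta)\Big\}\mathsf N(t/\delta-j)
\]
reproduces these polynomials.

Let $\gamma_{\delta,j}$ be the coefficient of $\mathsf N(t/\delta-j)$ in $P_\delta z-P_{2\delta}z$. Refinement uses only nonnegative shifts, so $\gamma_{\delta,j}$ involves only values of $z$ at times up to $j\delta$. It vanishes on the polynomials above. Since $z=0$ on $(-\infty,0]$, the coefficients with $j<0$ vanish, and $P_1z=0$ on $[0,1]$. Telescoping gives $z_h=P_hz$ on $[0,1]$.

\paragraph{Bounds for every design.}
Differentiating the definition of $z$ gives
\begin{equation}\label{eq:zD}
z^{(D)}=-(1-\mathsf E)^{D-1}(1+\theta Q)^{-2}\tilde u=-\bar u_{s+1}+\sum_ik_i*\bar u_i,
\end{equation}
where the kernels $k_i$ are bounded in $C^1$. The derivatives of lower order vanish at $0$. In particular, $|z^{(D)}|\lesssim\zeta$.

Each of $\gamma_{\delta,j}$ and $(P_\delta z-z)(t)$ is a combination of boundedly many values of $z$, with bounded weights, in an interval $I$ of length $O(\delta)$. Each vanishes on polynomials of degree at most $D$. Taylor's formula with integral remainder writes it as
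\begin{equation}\label{eq:peano}
\delta^{D-1}\int\chi\,z^{(D)},
\end{equation}
where $\chi$ is supported on $I$ and has bounded supremum and total variation. Applying the functional to $t^D$ shows that $\int\chi=0$. The second bound in \eqref{eq:sp1} follows at once.

For the first bound, let $\chi_\alpha$ and $I_\alpha$ correspond to $\gamma_\alpha$. If $\delta'\le\delta$, the vanishing mean of $\chi_{\alpha'}$ gives
\[
\big|\langle\delta^{-1/2}\chi_\alpha,\delta'^{-1/2}\chi_{\alpha'}\rangle\big|\lesssim(\delta'/\delta)^{1/2}\operatorname{osc}_{I_{\alpha'}}\chi_\alpha ,
\]
where $\operatorname{osc}$ denotes oscillation. Fix the two scales. The oscillations have bounded sum over $j'$, because $\chi_\alpha$ has bounded variation. They have bounded sum over $j$, because only boundedly many are nonzero. Summing over scales shows that the Gram matrix of the functions $\delta^{-1/2}\chi_\alpha$ has bounded absolute row sums, and hence bounded operator norm. Therefore
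\[
\sum_\alpha\delta^{1-2D}\gamma_\alpha^2=\sum_\alpha\langle\delta^{-1/2}\chi_\alpha,z^{(D)}\rangle^2\lesssim\int_0^1(z^{(D)})^2\lesssim\zeta^2 .
\]

\paragraph{Bounds for interval switchbacks.}
Independence of the assignments and the Cauchy--Schwarz inequality give $\E(\int\phi\,\bar u_i)^2\le\zeta^2l\int\phi^2$ for any deterministic $\phi$. The operators in \eqref{eq:zD} are bounded on $L^2[0,1]$, and $\theta$ is independent of the assignments. Hence \eqref{eq:peano} has second moment $O(\zeta^2\delta^{2D}l/\delta)$. This proves \eqref{eq:sp2} at scales $\delta\ge l$.

Now let $\delta<l$. If $I$ contains no multiple of $l$, then \eqref{eq:zD} shows that $z^{(D)}$ is $O(\zeta)$-Lipschitz on $I$. Since $\int\chi=0$, the quantity \eqref{eq:peano} is then $O(\zeta\delta^{D+1})$. The other intervals account for a fraction $O(\delta/l)$ of the indices $j$, or of the times $t$, and on them \eqref{eq:peano} is $O(\zeta\delta^D)$. The mean square is thus $O(\zeta^2\delta^{2D}(\delta^2+\delta/l))$. Since $l\le1$, this proves \eqref{eq:sp2}. \qed

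\end{document}
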